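# Minimax Estimation of the Error Autocovariance Matrix in High-Dimensional Gaussian Time Series Regression with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing bounds for estimating the error autocovariance matrix of a sparse time series regression multiply the regression error by the bandwidth. We determine how much of this loss is unavoidable in three stationary Gaussian models. The target sample has size $n$, the source sample has size at least $n$, the dimension satisfies $p\ge n$ and $\log p=n^{o(1)}$, and the sparsity is $s\le p^{1/2-c}$. Let $r_1$ and $r_2\le n^{-c}$ be the $\ell_1$ and squared $\ell_2$ error rates of transfer learning. Let $\rho_n$ be the minimax operator norm rate for observed errors whose autocovariance tail sums decay with exponent $\alpha$.

For exogenous covariates with spectrum bounded above and below, the minimax rate is $\rho_n+r_2$, and it is attained from ordinary Lasso residuals. For exogenous covariates with memory parameter $d\le1/2$, whose spectrum is so bounded on one frequency band, the rate is $\rho_n+r_2^{\alpha/(\alpha+2d)}$. If the first model is enlarged to allow feedback of size $\sqrt{\log p/n}$ from past errors, and $s\log p\le n^{2\alpha/(2\alpha+1)}$, the rate is $\rho_n+(r_1^2\log p/n)^{\alpha/(2\alpha+1)}$. A data-driven bandwidth is optimal in the first model. For $d>0$, no estimator adapts to both $\alpha$ and the distance between source and target.

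**Key words and phrases:** Adaptation, Lasso residuals, long memory, minimax lower bound, Toeplitz covariance, transfer learning.

## 1. Introduction

When regression errors are serially correlated, standard errors depend on their autocovariance matrix $\Sigma^\epsilon$. For observed errors, banded and tapered estimators of this matrix were studied by Wu and Pourahmadi (2009), McMurry and Politis (2010) and Xiao and Wu (2012). For Gaussian series of smoothness $\alpha$, Cai et al. (2013) obtained the minimax operator norm rate
$$\rho_n=(\log n/n)^{\alpha/(2\alpha+1)}.$$

In a high-dimensional regression, only residuals are available. Yuan and Guo (2022) band the autocovariances of Lasso residuals. Liu et al. (2025) use the residuals of the Trans-Lasso of Li et al. (2022), which borrows from $N$ source observations whose coefficients lie within $\ell_1$ distance $h$ of the target's. Write $\lambda_m=\sqrt{\log p/m}$. Their Lemma 1 allows nonlinear and heavy-tailed processes. With bandwidth $l$ and the most favorable tails, it gives the rate
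$$l^{-\alpha}+l\,\big(n^{-1/2}+s\lambda_N\lambda_n+h\lambda_n+h^2\big).\tag{1.1}$$
Bandwidth factors also enter the analysis of long-run variance estimators by Adamek et al. (2023). To our knowledge, no matching lower bound is known.

We ask how far (1.1) can be improved. Define
$$r_1=s\lambda_N+\min(h,s\lambda_n),\qquad r_2=s\lambda_N^2+\min(h\lambda_n,s\lambda_n^2).$$
In the transfer regime $h\le s\lambda_n$, the regression contributes at least $l\lambda_nr_1$ to (1.1), and $\lambda_nr_1\ge r_2$. For Gaussian data satisfying the conditions of Section 2, we obtain the following rates.

| Target covariates | Cost of the regression at bandwidth $l$ | Minimax rate |
|---|---|---|
| Exogenous, short memory | $r_2$ | $\rho_n+r_2$ |
| Exogenous, memory $d\in[0,1/2]$ | $l^{2d}r_2$ | $\rho_n+r_2^{\alpha/(\alpha+2d)}$ |
| Short memory, weak feedback | $\sqrt l\,\lambda_nr_1$ | $\rho_n+(\lambda_nr_1)^{2\alpha/(2\alpha+1)}$ |

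The last row also assumes $s\log p\le n^{2\alpha/(2\alpha+1)}$.

The first row is the Gaussian setting of Liu et al. (2025) with a nonsingular covariate spectrum. There the bandwidth factor disappears from the regression term, and $s\lambda_N\lambda_n$ improves to $s\lambda_N^2$, without sample splitting. Outside that setting, both features of (1.1) reflect real obstructions. The full factor $l$ is necessary at $d=1/2$. The term $s\lambda_N\lambda_n$, multiplied by $\sqrt l$, is necessary under vanishingly small feedback.

Our lower bounds build on the sparse mixtures used for detection and noise variance estimation by Ingster et al. (2010) and Verzelen and Gassiat (2018). For one sample, those arguments already give the lower bound $s\log p/n$. We obtain larger bounds by concentrating the effect of the hidden signal in a narrow frequency band. The feedback construction hides two vectors on one support, as in Cai and Guo (2017). The effect of lagged responses on residual autocorrelations in fixed dimension goes back to Durbin (1970).

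Our main upper bound extends leave-one-out arguments (El Karoui et al., 2013; Javanmard and Montanari, 2018) to the removal of a subspace from a dependent sample. For long memory, we combine cross-fitting (Fan et al., 2012) with band spectrum regression (Engle, 1974).

Section 2 introduces the models and estimators. Section 3 states the bounds, Section 4 treats bandwidth selection, and Section 5 discusses limitations. The four theorems are proved in Sections S1–S4.

We write $|v|$ for the Euclidean norm and $|v|_0$ for the support size. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Spectral densities are normalized so that unit white noise has density one. The Fejér kernel is $\mathcal K_m(\omega)=\sum_{|k|<m}(1-|k|/m)\cos k\omega\in[0,m]$.

## 2. Model and Estimators

### 2.1 Model and conditions

We observe
$$y_t=x_t^\top\beta+\epsilon_t\quad(t\le n),\qquad y_t^{(1)}=x_t^{(1)\top}w+\epsilon_t^{(1)}\quad(t\le N),$$
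where $\beta,w\in\mathbb R^p$, $|\beta|_0\le s$ and $|\beta-w|_1\le h$. We estimate $\Sigma^\epsilon=(\gamma_{t-t'})_{t,t'\le n}$, where $\gamma_k=\mathbb E\epsilon_0\epsilon_k$. The spectral density of $\epsilon_t$ is denoted by $f$.

Fix $\alpha>0$, $K\ge3$ and $c_0\in(0,1/2)$. A vector process is *regular* on a set of frequencies if its spectral measure has a density there with eigenvalues in $[1/K,K]$.

**Condition 1.** The processes $(x_t,\epsilon_t)$, $x_t^{(1)}$ and $\epsilon_t^{(1)}$ are mutually independent, centered, stationary and Gaussian. The source covariates are regular at all frequencies, and the source errors have spectral density at most $K$. Moreover,
$$\sum_{|k|\ge m}|\gamma_k|\le K(1+m)^{-\alpha}\qquad(m\ge0).$$

**Condition 2.** $N\ge n$, $p\ge n$, $\log p=n^{o(1)}$, $1\le s\le p^{1/2-c_0}$ and $r_2\le n^{-c_0}$.

We consider three models for the target covariates.

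**(S)** The covariates are independent of the errors and regular at all frequencies.

**(M$_d$)** The covariates are independent of the errors and regular on $\mathcal I=\{\pi/3\le|\omega|\le2\pi/3\}$. For a fixed $d\in[0,1/2]$, all unit $v$, all $\omega$ and all $m\ge1$,
$$\frac1m\,\mathbb E\Big|\sum_{t=1}^me^{\mathrm it\omega}v^\top x_t\Big|^2\le Km^{2d}.\tag{2.1}$$

**(F)** The covariates are regular at all frequencies, $\mathbb Ex_{t+k}\epsilon_t=0$ for $k\le0$, and $\sum_{k\ge1}(\mathbb Ex_{t+k,j}\epsilon_t)^2\le\lambda_n^2$ for every $j$. In this model we also assume $s\log p\le n^{2\alpha/(2\alpha+1)}$.

Condition (2.1) allows spectral poles of order $2d$. At $d=1/2$ it requires only bounded variances.

Taking $h=\infty$ gives the single-sample problem. Any fixed number of sources with total size $N$ gives the same rates as one source. Indeed, the upper bounds can use the largest source, and the source observations in our lower bounds are i.i.d.

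### 2.2 Residual-based estimators

For a design $X$ with $m$ rows, let $\mathrm{Lasso}(X,y)$ minimize
$$|y-Xb|^2/(2m)+A\lambda_m|b|_1,$$
where $A$ is a sufficiently large constant. Let $\widehat w$ be the source Lasso if $h\le s\lambda_n$, and let $\widehat w=0$ otherwise. Put
$$\widehat\beta=\widehat w+\mathrm{Lasso}(X,y-X\widehat w),\qquad \widehat e=y-X\widehat\beta.$$

For a vector $z$ of length $n'$, let $\widehat\gamma_k(z)=\sum_tz_tz_{t+|k|}/n'$. The tapered estimator $\widehat\Sigma_l$ is the $n\times n$ Toeplitz matrix with entries
$$\min\{1,(2-|k|/l)_+\}\,\widehat\gamma_k(\widehat e).\tag{2.2}$$
Let $\widehat f_l$ be the trigonometric polynomial with these coefficients. The banded estimator of Liu et al. (2025) uses the weight $\mathbb I(|k|\le l)$ instead.

### 2.3 Cross-fitting across frequencies

For (M$_d$), we estimate $\beta$ and $f$ on disjoint frequencies. Choose even, periodic $C^\infty$ functions $a_1,a_2,b_1,b_2$ with values in $[0,1]$. Each $a_\nu$ is nonzero and supported in $\mathcal I$, and
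$$a_1b_1=a_2b_2=0,\qquad b_1^2+b_2^2=1.$$
We apply these functions as filters, truncating their Fourier series at lag $\lfloor n/4\rfloor$. This leaves $n'=n-2\lfloor n/4\rfloor$ observations.

Compute $\widehat\beta_\nu$ as in Section 2.2, using the $a_\nu$-filtered target data. Let $z_\nu$ be the $b_\nu$-filtered version of $y-X\widehat\beta_\nu$. Define $\widehat\Sigma_l^{\rm cf}$ by (2.2), with $\widehat\gamma_k(z_1)+\widehat\gamma_k(z_2)$ in place of $\widehat\gamma_k(\widehat e)$.

## 3. Theoretical Results

Conditions 1 and 2 are assumed throughout, and all upper bounds hold uniformly over the model. Put $\sigma_l=\sqrt{l\log n/n}$ and
$$\psi_n=\begin{cases}\rho_n+r_2&\text{in (S)},\\ \rho_n+r_2^{\alpha/(\alpha+2d)}&\text{in (M}_d),\\ \rho_n+(\lambda_nr_1)^{2\alpha/(2\alpha+1)}&\text{in (F)}.\end{cases}$$

### 3.1 Lower bounds

**Theorem 1.** *In each of the three models, there is $c>0$ such that*
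$$\liminf_{n\to\infty}\ \inf_{\widehat\Sigma}\ \sup_{\mathbb P}\ \mathbb P\big(\|\widehat\Sigma-\Sigma^\epsilon\|\ge c\psi_n\big)\ge\frac12.$$
*The infimum is over all estimators based on both samples.*

### 3.2 Upper bounds

**Theorem 2.** *(i) In (S), with probability tending to one, simultaneously for $1\le l\le n/\log p$,*
$$\|\widehat\Sigma_l-\Sigma^\epsilon\|\le\|\widehat f_l-f\|_\infty\le Kl^{-\alpha}+C_0\sigma_l+Cr_2,\tag{3.1}$$
*where $C_0$ depends only on $K$. The banded estimator satisfies the same bound with $r_2\log(2l)$ in place of $r_2$.*

*(ii) In (S) and in (F), the choice $l=\lfloor\psi_n^{-1/\alpha}\rfloor$ gives $\|\widehat\Sigma_l-\Sigma^\epsilon\|=O_{\mathbb P}(\psi_n)$.*

**Theorem 3.** *In (M$_d$), for $1\le l\le n^{1/(2\alpha+1)}$,*
$$\|\widehat\Sigma_l^{\rm cf}-\Sigma^\epsilon\|=O_{\mathbb P}(l^{-\alpha}+\sigma_l+l^{2d}r_2).$$
*The choice $l=\lfloor\psi_n^{-1/\alpha}\rfloor$ gives the rate $\psi_n$.*

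Thus $\psi_n$ is the minimax rate in all three models, including its logarithmic factors.

**Remark 1.** Take $\alpha=1$ and $h=\infty$, and ignore logarithms. The bound (1.1) is never better than $n^{-1/4}$. The oracle rate $n^{-1/3}$ is attainable exactly when $s\lesssim n^{2/3}$ in (S), $s\lesssim n^{1/2}$ in (F), and $s\lesssim n^{2(1-d)/3}$ in (M$_d$).

**Remark 2.** The confidence intervals of Liu et al. (2025) rely on consistency of the banded estimator. In (S), Theorem 2 gives consistency whenever $l\to\infty$ and $l=o(n/\log p)$. The bound (1.1) requires at least $l=o(\sqrt n)$.

## 4. Bandwidth Selection

We use the rule of Lepski (1991). Among the powers of two not exceeding $n/\log p$, let $\widehat l$ be the smallest $l$ such that
$$\|\widehat f_l-\widehat f_{l'}\|_\infty\le4C_0\sigma_{l'}\quad\text{for all larger }l'\text{ in this grid}.$$

**Theorem 4.** *(i) In (S), $\|\widehat\Sigma_{\widehat l}-\Sigma^\epsilon\|=O_{\mathbb P}(\rho_n+r_2)$. On the range $h\le s\lambda_n$, this estimator uses none of $\alpha$, $s$ and $h$.*

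*(ii) Let $0<d\le1/2$ and $\alpha'>\alpha$. Suppose that $s\lambda_N^2\le1/n$, $h\le s\lambda_n$ and $h\lambda_n=n^{-b}$, with $0<b<(\alpha+2d)/(2\alpha+1)$. Consider the two versions of (M$_d$) with smoothness and contrast $(\alpha,0)$ and $(\alpha',h)$. There is $\eta>0$ such that every estimator, at some law in one of these models, has error at least $n^\eta$ times that model's minimax rate with probability at least $1/2-o(1)$.*

The size conditions in (ii) hold, for example, with $p=N=n^3$, $s=\lceil n^{1-b}\rceil$ and small $c_0$. The obstruction is that a narrow peak in the residual spectrum has two indistinguishable explanations. It may belong to the errors, or it may come from small contrasts on persistent covariates.

## 5. Discussion

The lower bounds apply to every larger model, including those with non-Gaussian processes or unrestricted feedback. The upper bounds use Gaussianity, so they do not replace (1.1) for heavy-tailed data. We have not determined the rate under strong feedback or for $s\ge\sqrt p$. We also do not know whether cross-fitting is necessary for $d>0$.

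## S1 Proof of Theorem 1

**Lemma 1.** *Under $Q$, let $W_1,\dots,W_p\sim N(0,G)$ and $Y\sim N(0,\Omega)$ be independent, with $G$ and $\Omega$ nonsingular. For a set $H$ of $k\le p^{1/2-c_0}$ indices, let $P_H$ be the Gaussian law with the same marginals for $(W_1,\dots,W_p)$ and for $Y$, and with $\mathrm{Cov}(W_j,Y)=U\,\mathbb I(j\in H)$. Put $Z=G^{-1/2}U\Omega^{-1/2}$. If*
$$k\|Z\|^2\le\tfrac12,\qquad \|Z\|_F^2\le\tfrac{c_0}2\log p,$$
*then the uniform mixture of the $P_H$ has total variation distance $o(1)$ from $Q$.*

*Proof.* For symmetric $E,E'$ of norm less than one, Gaussian integration shows that the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$. Standardizing and writing $m=|H\cap H'|$, we obtain
$$\mathbb E_Q\frac{dP_H}{dQ}\frac{dP_{H'}}{dQ}=\det(I-mZ^\top Z)^{-1}\le e^{2m\|Z\|_F^2}\le p^{c_0m}.$$
For uniform $H'$, we have $\mathbb P(T\subseteq H')\le(k/p)^{|T|}$. Summing over $T\subseteq H$ gives
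$$\mathbb Ep^{c_0m}\le(1+kp^{c_0-1})^k\le\exp(p^{-c_0}).$$
Hence the chi-square divergence tends to zero. ∎

**Proof of Theorem 1.** We treat separately $\rho_n$ and the terms arising from the two summands of $r_2$ or $r_1$. The latter terms need attention only when they exceed $\rho_n$. Throughout, $c$ is a small constant.

*Step 1: the oracle term.* Take $\beta=w=0$ and i.i.d. standard Gaussian covariates. Following Cai et al. (2013), set $l=\lceil\rho_n^{-1/\alpha}\rceil$, $\omega_j=2\pi j/l$ and
$$f_j(\omega)=1+cl^{-\alpha-1}\{\mathcal K_l(\omega-\omega_j)+\mathcal K_l(\omega+\omega_j)\},\qquad1\le j<l/2.$$
These spectra satisfy Condition 1. The zeros of $\mathcal K_l$ give $(f_j-f_{j'})(\omega_j)=cl^{-\alpha}$ for $j'\ne j$. Testing on the vector $(e^{\mathrm it\omega_j})_{t\le n}$ shows that the covariance matrices are at least $cl^{-\alpha}(1-4l/n)$ apart.

Each law has Kullback–Leibler divergence at most $c^2nl^{-2\alpha-1}\le c^2\log n$ from white noise. Fano's inequality gives the term $\rho_n$.

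*Step 2: hidden coefficients.* Under $Q$ we take $\beta=w=0$. Under $P_H$ we take $\beta=\kappa\mathbf 1_H$, with one of the choices
$$\text{(a) } k=s,\ \kappa=c\lambda_N,\ w=\beta;\qquad\text{(b) } k=\min(s,\lfloor h/\lambda_n\rfloor),\ \kappa=c\lambda_n,\ w=0.$$
We use (b) only for $h\ge\lambda_n$. Otherwise the corresponding term is $o(\rho_n)$, since $\log p=n^{o(1)}$. The quantities $\theta=k\kappa^2$ and $k\kappa$ have the orders of the respective summands of $r_2$ and $r_1$.

The source covariates are i.i.d. standard Gaussian. The source errors are white with variance one, except under $Q$ in case (a), where the variance is $1+\theta$.

We apply Lemma 1 to the stacked target and source data. The matrix $Z$ is block diagonal. Its source block is $\kappa(1+\theta)^{-1/2}I_N$ in case (a) and zero in case (b).

In the constructions below, all $P_H$ share one error covariance matrix. If it is at distance $2\delta$ from the matrix under $Q$, Lemma 1 forces an error of at least $\delta$ with probability at least $1/2-o(1)$ under $Q$ or some $P_H$.

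*Step 3: exogenous covariates.* Let $l=\lfloor\theta^{-1/(\alpha+2d)}\rfloor$. In the relevant case, $l\lesssim\rho_n^{-1/\alpha}=o(n)$. Let the target covariates be independent series with spectral density
$$g=1+l^{2d-1}\mathcal K_l.$$
On $\mathcal I$ we have $\mathcal K_l\le\min(l,4/l)$, so $1\le g\le3$. The left side of (2.1) is at most $1+l^{2d-1}\min(m,l)\le2m^{2d}$. The design therefore belongs to (M$_d$), and to (S) when $d=0$.

Take $f=1$ under $P_H$ and $f=1+\theta g$ under $Q$. Both satisfy Condition 1, because $\theta l^{2d}\le l^{-\alpha}$ and the autocovariances vanish from lag $l$ onward.

Let $G$ be the $n\times n$ Toeplitz matrix of $g$. Under both laws, the target response has covariance $I+\theta G$. Under $P_H$, its covariance with a column in $H$ is $\kappa G$. Thus
$$k\|Z\|^2\le\theta(1+l^{2d})\to0,\qquad\|Z\|_F^2\le3c^2\log p,$$
and Lemma 1 applies. The error covariance matrices differ by
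$$\theta\|G\|\ge\theta\,\mathbf 1^\top G\mathbf 1/n\ge\theta l^{2d}/2\asymp\theta^{\alpha/(\alpha+2d)}.$$

*Step 4: feedback.* Put $\tau=c\lambda_n$, and let $l$ be the largest integer with $2k\kappa\tau\sqrt l\le(1+l)^{-\alpha}$. Since $k\kappa\tau\le s\lambda_n^2\to0$, we have $l\asymp(k\kappa\tau)^{-2/(2\alpha+1)}$. In the relevant case $l\lesssim\rho_n^{-1/\alpha}$, so the sparsity restriction in (F) gives $k\tau^2l\to0$.

Under $Q$, let $x_t$ and $y_t$ be independent standard white noises. Under $P_H$, keep both marginals and set
$$\mathbb Ex_{t+m,j}y_t=\mathbb I(j\in H)\big\{\kappa\,\mathbb I(m=0)+\tau l^{-1/2}\,\mathbb I(1\le m\le l)\big\}.$$
This Gaussian process exists because its cross-spectrum has squared norm at most $k(\kappa+\tau\sqrt l)^2\to0$.

The errors $\epsilon_t=y_t-\kappa\sum_{j\in H}x_{tj}$ satisfy
$$\mathbb Ex_{t+m,j}\epsilon_t=\tau l^{-1/2}\,\mathbb I(j\in H,\ 1\le m\le l).$$
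Their nonzero autocovariances are $\gamma_0=1-\theta$ and $\gamma_m=-k\kappa\tau/\sqrt l$ for $1\le|m|\le l$. Hence (F) and Condition 1 hold.

Again $k\|Z\|^2\to0$ and $\|Z\|_F^2\le3c^2\log p$. Testing on $\mathbf 1$ shows that the distance of $\Sigma^\epsilon$ from the identity is at least
$$k\kappa\tau\sqrt l\asymp(k\kappa\lambda_n)^{2\alpha/(2\alpha+1)}.\qquad∎$$

## S2 Proof of Theorem 2

"With high probability" means with probability at least $1-Cp^{-D}$, for a fixed $D$ chosen large in terms of $c_0$. Constants, including $A$, may depend on $D$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\zeta\sim N(0,V)$, $M$ is symmetric and $M_V=V^{1/2}MV^{1/2}$, then with probability at least $1-2e^{-x}$,
$$|\zeta^\top M\zeta-\mathbb E\zeta^\top M\zeta|\le C(\|M_V\|_F\sqrt x+\|M_V\|x).\tag{S2.1}$$
In particular, $|\zeta|^2\le2\operatorname{tr}V+C\|V\|x$ with that probability.

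By Bernstein's derivative inequality, the supremum norm of a trigonometric polynomial of degree at most $n$ is at most twice its maximum modulus on $7n$ equally spaced points. Suprema over $\omega$ therefore reduce to union bounds.

For fixed $u\in\mathbb R^p$, let $\mathcal S_k$ be the union of the subspaces spanned by $u$ and at most $k$ coordinate vectors. The next two lemmas follow standard lines (Bickel et al., 2009; Basu and Michailidis, 2015).

**Lemma 2.** *Let $Z$ be a centered Gaussian matrix with $p$ columns. Suppose that $\mathrm{Cov}(Zv)\preceq\sigma^2I$ and $\mathbb E|Zv|^2\le\mu$ for unit $v$. For $k\ge1$, with high probability,*
$$\big||Zv|^2-\mathbb E|Zv|^2\big|\lesssim\big(\sigma\sqrt{\mu k\log p}+\sigma^2k\log p\big)|v|^2\qquad\text{for all }v\in\mathcal S_k.$$

*Proof.* Apply (S2.1) with $x=Ck\log p$ on a $1/4$-net of the unit sphere of each maximal subspace. The nets contain at most $p^k9^{k+1}$ points in total. ∎

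**Lemma 3.** *Let $(X,\epsilon)$ be centered and jointly Gaussian, with $n$ rows. Suppose that $\mathbb EX^\top\epsilon=0$, $\mathrm{Cov}(\epsilon)\preceq KI$ and, for unit $v$, $\mathrm{Cov}(Xv)\preceq KI$ and $\mathbb E|Xv|^2\ge n/K$. Let $u$ be fixed, with*
$$R_u=\lambda_n^2+\sum_j\min(u_j^2,\lambda_n^2)=o(1).$$
*Put $\widehat u=\mathrm{Lasso}(X,Xu+\epsilon)$ and $\widehat v=\widehat u-u$. With high probability, $|Xv|\asymp\sqrt n|v|$ on $\mathcal S_{k_0}$ for some $k_0\asymp n/\log p$, and*
$$|\widehat v|^2+|X\widehat v|^2/n\lesssim R_u,\qquad|\widehat u|_0\lesssim R_u/\lambda_n^2,\qquad|\widehat v|_1\lesssim\lambda_n+\sum_j\min(|u_j|,\lambda_n).$$

*Proof.* The first assertion follows from Lemma 2. Splitting any vector into blocks of $k_0$ coordinates of decreasing magnitude then gives
$$|v|\lesssim|Xv|/\sqrt n+\lambda_n|v|_1\qquad(v\in\mathbb R^p).\tag{S2.2}$$
By (S2.1), $|X^\top\epsilon|_\infty\le nA\lambda_n/2$ with high probability.

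Let $S=\{j:|u_j|>\lambda_n\}$ and $z=\widehat u-u_S$. Then $|S|\le R_u/\lambda_n^2$ and $|Xu_{S^c}|^2\lesssim nR_u$. Comparing the objective at $\widehat u$ and $u_S$ yields
$$\frac{|X\widehat v|^2}{2n}+\frac{A\lambda_n}2|z|_1\le\frac{|Xu_{S^c}|^2}{2n}+2A\lambda_n|z_S|_1\lesssim R_u+\sqrt{R_u}|z|.$$
Insert this in (S2.2) with $v=z$. Since $R_u\to0$, we get $|z|\lesssim\sqrt{R_u}$. The stated norm bounds follow from $\widehat v=z-u_{S^c}$.

Every active coordinate satisfies $|X_j^\top X\widehat v|\ge nA\lambda_n/2$. Hence any set $T$ of at most $k_0$ active coordinates satisfies
$$|T|n^2\lambda_n^2\lesssim n|X\widehat v|^2\lesssim n^2R_u.$$
This forces $|T|<k_0$, so the bound applies to the whole support. ∎

We now condition on the source and put $u=\beta-\widehat w$. If $h\le s\lambda_n$, Lemma 3 applied to the source gives $|\widehat w-w|^2\lesssim r_2$ and $|\widehat w-w|_1\lesssim r_1$. Otherwise $u=\beta$ is $s$-sparse. In either case, with high probability,
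$$R_u\lesssim R:=r_2+\lambda_n^2\lesssim n^{-c_0},\qquad\sum_j\min(|u_j|,\lambda_n)\lesssim r_1.\tag{S2.3}$$
The target residual is $\widehat e=\epsilon-X\widehat v$.

**Lemma 4.** *Write $X=\widetilde X+X'$ and $\epsilon=\widetilde\epsilon+\epsilon'$. Let $\widetilde u=\mathrm{Lasso}(\widetilde X,\widetilde Xu+\widetilde\epsilon)$, and put*
$$\widetilde v=\widetilde u-u,\qquad\Delta=\widehat u-\widetilde u,\qquad\widetilde e=\widetilde\epsilon-\widetilde X\widetilde v,\qquad e'=\epsilon'-X'\widetilde v.$$
*Then $\widehat e=\widetilde e+e'-X\Delta$ and $|X\Delta|^2\le\Delta^\top(X'^\top\widetilde e+X^\top e')$.*

*Proof.* The identity is immediate. The optimality conditions and monotonicity of the subdifferential of $|\cdot|_1$ give $\Delta^\top(X^\top\widehat e-\widetilde X^\top\widetilde e)\ge0$. Substituting the identity proves the inequality. ∎

The next lemma is the main step. Its leading term does not depend on the operator norm of the quadratic form.

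**Lemma 5.** *In (S), let $B\succeq0$ be deterministic, with $\operatorname{tr}B\le n$ and $\|B\|\le m$, where $1\le m\le3n/\log p$. With probability at least $1-Cp^{-3}$,*
$$\frac1n|\widehat e^\top B\widehat e-\epsilon^\top B\epsilon|\lesssim R+\sqrt{Rm\log p/n}.$$

*Proof.* Put $q=\lfloor n/(2K^4m)\rfloor$, so that $q\gtrsim\log p$.

*Step 1: removing a subspace.* For a deterministic orthogonal projection $P$ of rank at most $q$, define
$$X'=\mathbb E(X\mid PX),\qquad\epsilon'=\mathbb E(\epsilon\mid P\epsilon),$$
and use the notation of Lemma 4. The Gaussian arrays $\widetilde X,X',\widetilde\epsilon,\epsilon'$ are independent. Also $P\widetilde X=0$ and $P\widetilde\epsilon=0$, so $P\widetilde e=0$.

The covariance of $\epsilon'$ has rank at most $q$ and norm at most $K$. For unit $v$, we claim that
$$\|\mathrm{Cov}(X'v)\|\le K,\qquad\operatorname{tr}\mathrm{Cov}(X'v)\le K^3q.\tag{S2.4}$$
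The first bound holds because conditional expectation reduces covariance. For the second, let $\{a_\nu\}$ be an orthonormal basis of the range of $P$. The vector $(X^\top a_\nu)_\nu$ has covariance at least $I/K$, so
$$\operatorname{tr}\mathrm{Cov}(X'v)\le K\sum_\nu\sum_{t\in\mathbb Z}|\mathrm{Cov}(X^\top a_\nu,v^\top x_t)|^2.$$
Let $F$ be the spectral density of $x_t$. By Parseval's identity, the inner sum equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ta_{\nu t}e^{\mathrm it\omega}\Big|^2|F(\omega)v|^2\,d\omega\le K^2.$$
This proves (S2.4). It follows that $\mathbb E|\widetilde Xv|^2\ge n/(2K)$, so Lemma 3 also applies to $(\widetilde X,\widetilde\epsilon)$.

*Step 2: stability.* Let $V_j=\mathrm{Cov}(X_j')$. Independence, (S2.1) and (S2.4) give, with high probability,
$$|\epsilon'|\lesssim\sqrt q,\qquad|X'\widetilde v|\lesssim\sqrt{qR},\qquad|X^\top\epsilon'|_\infty\lesssim\sqrt{q\log p},$$
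$$|X'^\top\widetilde e|_\infty\lesssim\sqrt{\log p}\,\max_j|V_j^{1/2}\widetilde e|.$$
Both Lasso solutions have $O(R/\lambda_n^2)$ nonzero entries. Hence
$$|\Delta|_1\lesssim\sqrt{R/\log p}\,|X\Delta|.\tag{S2.5}$$
Lemma 4 now yields
$$|X\Delta|\lesssim\sqrt R\Big(\sqrt q+\max_j|V_j^{1/2}\widetilde e|\Big).$$
We have $|\widehat e-\widetilde e|\lesssim\sqrt q+|X\Delta|$ and $R\to0$, so $\widetilde e$ can be replaced by $\widehat e$ on the right. Using also $P\widetilde e=0$, we obtain
$$|X\Delta|\lesssim\sqrt R\Big(\sqrt q+\max_j|V_j^{1/2}\widehat e|\Big),\qquad|P\widehat e|\lesssim\sqrt q+|X\Delta|.\tag{S2.6}$$

*Step 3: iteration.* Given $V\succeq0$, group its eigenvectors into consecutive blocks of size $q$, in decreasing order of eigenvalue. The resulting *block projections* $P_i$ satisfy
$$V=\sum_iP_iVP_i,\qquad\sum_i\|P_iVP_i\|\le\|V\|+\operatorname{tr}V/q.\tag{S2.7}$$
By (S2.4), $|V_j^{1/2}\widehat e|$ is therefore at most a constant times the largest $|P_i\widehat e|$ over the block projections of $V_j$.

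Let $\mathcal V_0$ consist of the block projections of $B$. Let $\mathcal V_{i+1}$ consist of the block projections of all the $V_j$ arising from all $P\in\mathcal V_i$. These families are deterministic, and $|\mathcal V_i|\le p^{2i+1}$.

Take $J=\lceil2/c_0\rceil$ and $D\ge2J+5$. A union bound makes Step 2 valid on $\mathcal V_0,\dots,\mathcal V_J$ simultaneously. With $E_i=\max_{P\in\mathcal V_i}|P\widehat e|$, we get
$$E_i\lesssim\sqrt q+\sqrt R\,E_{i+1}\qquad(0\le i\le J).$$
Since $E_{J+1}\le|\widehat e|\lesssim\sqrt n$ and $nR^J\to0$, it follows that $E_1\lesssim\sqrt q$. By (S2.6), every $P\in\mathcal V_0$ then satisfies
$$|X\Delta|\lesssim\sqrt{qR},\qquad|PX\widehat v|\le|X'\widetilde v|+|X\Delta|\lesssim\sqrt{qR}.\tag{S2.8}$$

*Step 4: the quadratic form.* For $P\in\mathcal V_0$ with $PBP\ne0$, put $M=PBP/\|PBP\|$. The vector $M\epsilon=M\epsilon'$ is independent of $X$ and has norm $O(\sqrt q)$. By (S2.5) and (S2.8), with high probability,
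$$|\epsilon^\top MX\Delta|\le|X^\top M\epsilon|_\infty|\Delta|_1\lesssim qR.$$
Given $(\epsilon',\widetilde v)$, the variable $\epsilon^\top MX\widetilde v=(M\epsilon')^\top X'\widetilde v$ is centered Gaussian with variance $O(qR)$. Together with (S2.8), this gives
$$|\widehat e^\top M\widehat e-\epsilon^\top M\epsilon|\lesssim qR+\sqrt{qR\log p}.$$
Sum these bounds with the weights $\|PBP\|$, whose total is $O(n/q)$ by (S2.7). ∎

**Proof of Theorem 2.** Let $B_{m,\omega}$ be the Toeplitz matrix with entries $(1-|k|/m)_+\cos k\omega$. It is positive semidefinite, with unit diagonal and norm at most $m$. Moreover,
$$\widehat f_l(\omega)=\widehat e^\top(2B_{2l,\omega}-B_{l,\omega})\widehat e/n.$$
Let $\bar f_l$ be the same expression with $\epsilon$ in place of $\widehat e$. Its bias is at most $Kl^{-\alpha}+2Kl/n$. Since $\|B_{m,\omega}\|_F^2\le mn$, (S2.1) gives
$$\|\bar f_l-f\|_\infty\le Kl^{-\alpha}+C(K)\sigma_l\tag{S2.9}$$
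for all $l\le n/\log p$, with probability tending to one.

In (S), Lemma 5 and a union bound give $\|\widehat f_l-\bar f_l\|_\infty\le Cr_2+o(\sigma_l)$, because $R\log p\to0$ and $\lambda_n^2=o(\sigma_1)$. The norm of a Toeplitz matrix is at most the supremum norm of its symbol. This proves (3.1).

For the banded estimator, the quadratic form is Toeplitz with a symmetrized Dirichlet kernel as its symbol. The positive and negative parts of this symbol have supremum at most $3l$ and mean $O(\log(2l))$. Apply Lemma 5 to each part after dividing by $C\log(2l)$. Since $R\log p\,\log^2n\to0$, the change from errors to residuals costs at most $Cr_2\log(2l)+o(\sigma_l)$. The bound (S2.9) holds by the same proof. This completes (i).

In (F), let $B=B_{m,\omega}$ with $m\in\{l,2l\}$. By the Cauchy–Schwarz inequality, each coordinate of $X^\top B\epsilon/n$ has mean at most $\sqrt m\lambda_n$ in absolute value. By (S2.1), its fluctuation is $O(\sqrt m\lambda_n)$ with high probability. Lemma 3 and (S2.3) therefore give
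$$|\epsilon^\top BX\widehat v|/n\lesssim\delta_l:=\sqrt l\,\lambda_n(r_1+\lambda_n).$$
Apply Lemma 2 to $B^{1/2}X$ with $k\asymp R/\lambda_n^2$. Since $R\le\lambda_n(r_1+\lambda_n)$,
$$|B^{1/2}X\widehat v|^2/n\lesssim R(1+lR)\le\delta_l+\delta_l^2.$$
For $l=\lfloor\psi_n^{-1/\alpha}\rfloor$, each of $l^{-\alpha}$, $\sigma_l$ and $\delta_l$ is $O(\psi_n)$, and $\psi_n\to0$. With (S2.9), this proves (ii) in (F). In (S), (ii) follows from (i). ∎

## S3 Proof of Theorem 3

Condition on a source sample satisfying (S2.3). Call a quantity *negligible* if it is smaller than every fixed power of $1/n$.

*Step 1: removing the truncation.* The Fourier coefficients of $a_\nu$ and $b_\nu$ decay faster than every power. Also $\mathrm{Var}(v^\top x_t)\le K$ for unit $v$. Truncation therefore changes the filtered versions of $v^\top x_t$ and $\epsilon_t$ by Gaussian vectors of negligible covariance norm, uniformly in $v$.

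Since $a_\nu$ is supported in $\mathcal I$, Lemma 3 applies, with a larger constant, to both the truncated and the untruncated training data. Use Lemma 4 with $X$ the truncated training design and $\widetilde X$ the untruncated one. It gives
$$|X\Delta|^2\le|X'\Delta|\,|\widetilde e|+|X\Delta|\,|e'|.$$
Here $|X\Delta|\asymp\sqrt n|\Delta|$ and $|\widetilde e|\lesssim\sqrt n$. By Lemma 2, $|e'|$ and the norm of $X'$ on $\mathcal S_{k_0}$ are negligible. Hence $|\Delta|$ is negligible.

Lemma 2 also bounds the $b_\nu$-filtered design on $\mathcal S_{k_0}$ by a power of $n$, and shows that its truncation error there is negligible. Thus, with a negligible change to the estimator, we may take
$$z_\nu=\eta_\nu-\xi_\nu,\qquad\eta_\nu=b_\nu*\epsilon,\qquad\xi_\nu=(b_\nu*x)^\top\widetilde v_\nu.$$
Here $*$ denotes untruncated filtering, and $|\widetilde v_\nu|^2\lesssim R$.

*Step 2: the error terms.* Since $a_\nu b_\nu=0$, the three objects $\widetilde v_\nu$, $b_\nu*x$ and $b_\nu*\epsilon$ are independent. Since $b_1^2+b_2^2=1$, the autocovariances of $\eta_1$ and $\eta_2$ sum to $\gamma_k$. As in (S2.9), the sum of their tapered estimates is within $O_{\mathbb P}(l^{-\alpha}+\sigma_l)$ of $f$.

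*Step 3: the signal terms.* Condition on $\widetilde v_\nu$, and let $\mu$ be the spectral measure of $\xi_\nu$. Filtering by $b_\nu$ reduces spectral measures, so (2.1) gives
$$\|\mathcal K_m*\mu\|_\infty\lesssim Rm^{2d}\qquad(m\ge1).$$
For $m\in\{l,2l\}$, put $T(\omega)=\xi_\nu^\top B_{m,\omega}\xi_\nu/n'$. Its mean is $(\mathcal K_{n'}*\mathcal K_m*\mu)(\omega)\lesssim Rl^{2d}$.

The function $(2\mathcal K_{2n}-\mathcal K_n)*\mu$ has the same Fourier coefficients as $\mu$ up to lag $n$. Hence $\|\mathrm{Cov}(\xi_\nu)\|\lesssim Rn^{2d}$. For $d<1/2$, (S2.1) gives
$$\|T\|_\infty=O_{\mathbb P}\big(Rl^{2d}\{1+(l/n)^{1-2d}\log n\}\big)=O_{\mathbb P}(Rl^{2d}).$$
For $d=1/2$, the same conclusion follows from $T\le m|\xi_\nu|^2/n'$ and Markov's inequality.

Given $\xi_\nu$, the cross term $\eta_\nu^\top B_{m,\omega}\xi_\nu/n'$ is centered Gaussian with variance at most $KmT(\omega)/n'$. Its supremum is therefore $O_{\mathbb P}(\sigma_l^2+Rl^{2d})$.

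Finally, $l^{2d}\lambda_n^2=o(\sigma_l)$ on the stated range of $l$, so $R$ may be replaced by $r_2$. This proves the bound, and substituting $l=\lfloor\psi_n^{-1/\alpha}\rfloor$ gives the rate. ∎

## S4 Proof of Theorem 4

(i) Work on the event in (3.1). Let $l^*$ be the smallest grid point with $Kl^{-\alpha}+Cr_2\le C_0\sigma_l$. It exists because the largest grid point has $\sigma_l=n^{-o(1)}$.

For grid points $l\ge l^*$, we have $\|\widehat f_l-f\|_\infty\le2C_0\sigma_l$. Hence $\widehat l\le l^*$ and
$$\|\widehat f_{\widehat l}-f\|_\infty\le6C_0\sigma_{l^*}.$$
The defining inequality fails at $l^*/2$, which implies $\sigma_{l^*}\lesssim\rho_n+r_2$.

(ii) Use Step 3 of Section S1 with choice (b) and smoothness $\alpha$. The law $Q$ has zero contrast, so it belongs to the first model. Every $P_H$ has white errors and contrast at most $h$, so it belongs to the second.

Here $\theta\asymp n^{-b}$. Thus every estimator has error at least $cn^{-b\alpha/(\alpha+2d)}$, with probability at least $1/2-o(1)$, under one of these laws. By Theorems 1 and 3, the minimax rates of the two models are
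$$(\log n/n)^{\alpha/(2\alpha+1)}\qquad\text{and}\qquad(\log n/n)^{\alpha'/(2\alpha'+1)}+n^{-b\alpha'/(\alpha'+2d)}.$$
Both are smaller by a positive power of $n$, because $b<(\alpha+2d)/(2\alpha+1)$, $\alpha'>\alpha$ and $d>0$. ∎
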